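\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\asref}[1]{AS\ref{#1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\title{The cost of not knowing the path:\\ lower bounds for adaptive sequential Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a path of $S$ steps of bounded $L_2$ distance, sequential Monte Carlo (SMC) has cost nearly linear in $S$. We show that the cost can be exponential in $S$ when such a path exists but has to be found. We consider tempering problems with energy in $[0,2^S]$ and black-box reversible kernels that reach accuracy $\epsilon$ from an $\omega$-warm start in time $\bigO(\log^p(e\omega/\epsilon))$, where $p\ge1$. Up to factors polynomial in $S$, the optimal worst-case cost of estimating a bounded expectation is $2^{\min\{p-1,1\}S}$. Among samplers that never return to a higher temperature it is $2^{\min\{p/2,1\}S}$. The latter class contains the usual adaptive tempering algorithms, which therefore cannot compete with the best path even under a constant spectral gap. We then give an adaptive SMC algorithm that does compete, by testing candidates with trial Markov moves. For reversible kernels with a known spectral gap, on a finite temperature ladder whose neighbors are close in $L_2$, it is accurate and takes no more steps than the shortest $L_2$-bounded path in the ladder, with high probability. It requires no bound on the importance weights.
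\end{abstract}

\section{Introduction}

An SMC sampler~\cite{DDJ} carries a population of particles from a tractable distribution $\mu_0$ to a target $\pi$ along a path of intermediate distributions. Marion, Mathews and Schmidler~\cite{MMS} showed that if the $L_2$ distance across each of the $S$ steps is bounded, then about $S$ warm-start mixing times suffice to estimate a bounded expectation, up to logarithmic factors. They also proved an error bound for a sampler that selects its own path using the relative effective sample size (RESS). That bound needs bounded weights and an extra safeguard in the selection rule, the $\cC$ condition. They left open whether the safeguard is needed, and whether the selected path is nearly as short as the best one. Their experiments suggested that it often is.

The first part of this paper determines how far any guarantee of this kind can go. A sampler is told that a good tempering path with $S$ steps exists, but not where the steps lie. It may draw from $\mu_0$ and apply the Markov kernels as it likes. We construct problems, with energy range $2^S$, on which it needs about $2^S$ kernel calls, although the mixing time is only quadratic in the logarithms of the warmness and the accuracy. Under that mixing assumption a ladder fixed in advance is already optimal up to logarithmic factors. If the kernels have a constant spectral gap, a sampler that only lowers the temperature still needs about $2^{S/2}$ calls. We find the exact exponential rate for both classes of samplers, for every power of the logarithm in the mixing time. The same example shows that the $\cC$ condition cannot be deleted.

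The rate is zero in just one case: the kernels have a spectral gap, and the sampler may try a low temperature and then retreat. The second part of the paper gives an algorithm for that case. It rests on an identity for reversible kernels. The equilibrium acceptance rate of a parallel tempering swap between $\mu$ and $\nu$ can be estimated from samples of $\mu$ alone, by running the kernel of $\nu$ for a few relaxation times. The bias is small even if these runs end nowhere near equilibrium. Bisection on this statistic yields a path no longer than the shortest $L_2$-bounded path in a temperature ladder.

The closest earlier work besides~\cite{MMS} is that of \v{S}tefankovi\v{c}, Vempala and Vigoda~\cite{SVV}, whose Chebyshev cooling schedules are $L_2$-bounded tempering paths. They find schedules of nearly optimal worst-case length, using a number of samples comparable to the length of a non-adaptive schedule. They also use two-level energies to prove that non-adaptive schedules must be long, and our example starts from the same energies. The oracle lower bounds of~\cite{Kolmogorov,Guo} concern normalizing constants. They grant exact samples at every temperature, so sampling from $\pi$ is trivial in their model. Harrow and Wei~\cite{HW} select temperatures by bisection on overlaps, which they estimate with a quantum algorithm. Within SMC, \cite{Beskos} gives large-population limit theorems for adaptive tempering, \cite{CCK} studies the scaling of good schedules, and \cite{MMS23,LCV} give finite sample bounds for a supplied path. We know of no earlier lower bound that separates the cost of sampling with a known path from the cost of sampling with an unknown one.

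\section{Complexity bounds for adaptive path selection}
\label{sec:main}

We fix notation, describe the samplers under study, and then state the two main results.

\subsection{Notation}

We write $\mu(f)=\int f\,d\mu$. Logarithms are natural unless a base is shown.

\paragraph{$L_2$ distance:} As in~\cite{MMS}, the distance from $\mu$ to $\nu$ is
\[
L(\mu,\nu)=\|\nu/\mu\|^2_{L_2(\mu)}=\int (d\nu/d\mu)^2\,d\mu .
\]
Given $\cE\in(0,1]$, the pair $(\mu,\nu)$ is \emph{admissible} if $L(\mu,\nu)\le 1/\cE$.

\paragraph{Mixing times:} A distribution $\eta$ is $\omega$-warm for $\mu$ if $\eta\le\omega\mu$. For a $\mu$-invariant kernel $K$, let $\tau_K(\epsilon,\omega)$ be the least $t$ such that $\|\eta K^t-\mu\|_\TV\le\epsilon$ for all $\omega$-warm $\eta$. A reversible kernel has spectral gap at least $\rho$ if its norm on the mean-zero functions in $L_2(\mu)$ is at most $1-\rho$. In that case every $\omega$-warm $\eta$ satisfies
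\begin{equation}\label{eq:gapmix}
\|\eta K^t-\mu\|_\TV\le(1-\rho)^t\sqrt{\omega}.
\end{equation}

\paragraph{Tempering:} For an energy function $H$, put $\psi(\beta)=\log\mu_0(e^{-\beta H})$ and $d\mu_\beta=e^{-\beta H-\psi(\beta)}d\mu_0$. The target is $\pi=\mu_1$. For $\beta<\beta'$,
\begin{equation}\label{eq:tent}
\log L(\mu_\beta,\mu_{\beta'})=\psi(2\beta'-\beta)-2\psi(\beta')+\psi(\beta).
\end{equation}
When finite, this is the integral of $\psi''\ge0$ against $u\mapsto\min\{u-\beta,\,2\beta'-\beta-u\}_+$. Hence every subinterval of an admissible step is admissible, as noted in~\cite{SVV}.

\subsection{Sequential Monte Carlo on a ladder}

A \emph{ladder} is a list $\nu_0,\dots,\nu_M$ of mutually absolutely continuous distributions with $\nu_0=\mu_0$ and $\nu_M=\pi$. Each $\nu_j$ has an invariant kernel $K_j$. Write $w_{ij}=d\nu_j/d\nu_i$, which the algorithms need only up to a constant factor.

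SMC begins with $N$ independent draws $X_0^{1:N}$ from $\nu_0$. A \emph{move} from $i$ to $j>i$ resamples $N$ particles multinomially with weights $w_{ij}(X_i^n)$, and then applies $t$ transitions of $K_j$ to each, producing $X_j^{1:N}$. On reaching $M$ the output is $\hat f=N^{-1}\sum_n f(X_M^n)$.

\subsection{Black-box samplers}

A \emph{tempering problem} consists of $\mu_0$, an energy $H$, kernels $(K_\beta)_{\beta\in[0,1]}$, and a function $f$ with $|f|\le1$. A \emph{black-box sampler} has two operations:
\begin{itemize}
\item[(i)] draw a state from $\mu_0$;
\item[(ii)] choose $\beta\in[0,1]$ and any previously produced state $x$, and draw from $K_\beta(x,\cdot)$.
\end{itemize}
It sees every state produced, with the values of $H$ and $f$ there. Its choices may be random and may depend on the whole history. Its \emph{cost} is the maximal number of operations it performs. It \emph{solves} the problem if its output is within $1/4$ of $\pi(f)$ with probability at least $3/4$.

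A sampler is \emph{monotone} if the values of $\beta$ in its successive kernel calls never decrease. The tempered form of the adaptive algorithm in~\cite{MMS} is monotone. It remains so under any other rule that picks the next temperature from the particles, and under adaptive choices of the population size and the run lengths.

\subsection{Bounds for an unknown path}

The sampler knows the parameters $q,S,p,\tau$ in the following assumptions.

\begin{assumption}\label{as:H}
$0\le H\le q$.
\end{assumption}
\begin{assumption}\label{as:path}
There exist $0=\beta_0\le\dots\le\beta_S=1$ with $L(\mu_{\beta_{s-1}},\mu_{\beta_s})\le2$ for all $s$.
\end{assumption}
\begin{assumption}\label{as:mix}
Each $K_\beta$ is $\mu_\beta$-reversible, and $\tau_{K_\beta}(\epsilon,\omega)\le\tau\log^p(e\omega/\epsilon)$ for all $\epsilon\in(0,1]$ and $\omega\ge1$.
\end{assumption}

By~\eqref{eq:gapmix}, a spectral gap $\rho$ gives \asref{as:mix} with $p=1$ and $\tau=1/\rho$. Higher powers of the logarithm also occur in warm-start bounds. For example, the bound for the Metropolis-adjusted Langevin algorithm~\cite{WSC} used in~\cite{MMS} has a cubed logarithm. If the $\beta_s$ are supplied, SMC solves the problem at cost $\bigO(\tau S\log^{p+1}(2S))$; see \cite[Theorem~1]{MMS} or Proposition~\ref{prop:guard} below.

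\begin{theorem}[Cost of an unknown path]\label{thm:minimax}
Fix $p\ge1$. Let $q\ge3$, let $S$ be an integer with $1\le S\le q$, and put $Q=\min\{q,2^S\}$. Suppose that $168\cdot2^p\le\tau\le e^{Q/32}$. Let $T$ be the least cost of a sampler that solves every problem satisfying \asref{as:H}--\asref{as:mix}, within either of the following classes:
\begin{itemize}
\item[1.] all black-box samplers, in which case put $a=\min\{p-1,1\}$;
\item[2.] monotone black-box samplers, in which case put $a=\min\{p/2,1\}$.
\end{itemize}
Then, for constants $c,C>0$ depending only on $p$,
\[
c\,\tau\,\frac{Q^a}{\log Q}\;\le\;T\;\le\;C\,\tau\,S^{1-a}Q^a\log^{p+2}q .
\]
The divisor $\log Q$ can be omitted unless $p=2$. The upper bound holds for all $\tau\ge1$, and for $p\ge2$ it is attained by SMC on a ladder that depends only on $q$ and $S$.
\end{theorem}

The lower bounds are proved in Appendix~\ref{app:lower} and the upper bounds in Appendix~\ref{app:upper}. When $q=2^S$ they agree up to a polynomial in $S$, and $T/\tau$ has the following order up to such a factor.
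\begin{center}
\begin{tabular}{l|ccc}
 & $p=1$ & $1<p<2$ & $p\ge2$\\ \hline
path supplied & $1$ & $1$ & $1$\\
path unknown, any sampler & $1$ & $2^{(p-1)S}$ & $2^S$\\
path unknown, monotone sampler & $2^{S/2}$ & $2^{pS/2}$ & $2^S$
\end{tabular}
\end{center}
In terms of the energy range, these are separations between powers of $\log q$ and powers of $q$.

Under \asref{as:H}, the ladder with $M=\lceil2q\rceil$ equal temperature steps has unnormalized weights at most $1$ and neighbors at distance at most $e^{1/2}$. It therefore meets the assumptions of the adaptive theorem of~\cite{MMS}. Theorem~\ref{thm:minimax} shows that under those assumptions no selection rule can match the best path up to a factor polynomial in $S$ and $\log M$.

\subsection{Error bounds for swap-guided SMC}

The second result concerns the algorithm of Section~\ref{sec:algorithm}. It applies to any ladder, including ladders built by data tempering.

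\begin{assumption}\label{as:adjacent}
The pair $(\nu_{j-1},\nu_j)$ is admissible for $j=1,\dots,M$.
\end{assumption}
\begin{assumption}\label{as:gap}
Each $K_j$ is $\nu_j$-reversible with spectral gap at least $\rho>0$.
\end{assumption}

Let $S^*$ be the least $S$ for which there are indices $0=j_0<\dots<j_S=M$ such that $(\nu_i,\nu_j)$ is admissible whenever $j_{s-1}\le i<j\le j_s$. For a temperature ladder, \eqref{eq:tent} shows that $S^*$ is the length of the shortest admissible path in the ladder.

\begin{theorem}[Error bound for swap-guided SMC]\label{thm:swap}
Assume \asref{as:adjacent} and \asref{as:gap}. Fix $\epsilon,\delta\in(0,1)$ and $f$ with $|f|\le1$. Let
\begin{itemize}
\item[1.] $N\ge\max\{24/\cE,\;8/\epsilon^2\}\cdot\log(8M^2/\delta)$;
\item[2.] $t$ be an even integer with $t\ge3\rho^{-1}\log(48M^3N/\delta)$.
\end{itemize}
Then with probability at least $1-\delta$, swap-guided SMC reaches $\pi$ in at most $S^*$ moves and $|\hat f-\pi(f)|\le\epsilon$. On this event it uses at most $S^*Nt\,(1+\lceil\log_2(M+1)\rceil)$ Markov transitions, including those spent on selecting the path.
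\end{theorem}

The proof is in Appendix~\ref{app:swap}. For fixed $\cE,\epsilon,\delta$ the cost is $\bigO(S^*\rho^{-1}\log^3(2M))$, so a very fine ladder costs little. Compared with the adaptive theorems of~\cite{MMS}, the number of steps is now controlled, and there is no bound on the weights, no $\cC$ condition and no $L_4$ condition. In exchange we assume a spectral gap. By Theorem~\ref{thm:minimax}, no comparable cost bound holds if the gap is weakened to \asref{as:mix} with some $p>1$, or if the sampler must be monotone.

\section{A hard example}
\label{sec:example}

The example has a first-order transition at an unknown temperature. Such transitions are a familiar obstacle to tempering, because they can make the chains mix slowly~\cite{WSH}. Here every kernel mixes rapidly from a warm start. The difficulty lies in finding the transition.

\subsection{Construction}

Fix $h\ge40$, $p\ge1$, $r\in(0,1/6]$ and $\theta\in[1/4,1/2]$. The state space has one \emph{hot} state $*$ with energy $h$, and \emph{cold} states $0,1,2,\dots$ with energy $0$. Let $\mu_0$ give weight $e^{h\theta}$ to $*$ and weight $e^{-k}$ to $k$. Writing $\zeta=h(\beta-\theta)$, we have
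\[
\mu_\beta(*)=e^{-\zeta}/Z,\qquad \mu_\beta(k)=e^{-k}/Z,\qquad Z=e^{-\zeta}+\frac{e}{e-1}.
\]

Put $m=m(\beta)=\lfloor\max\{\zeta,0\}\rfloor$ and form a tree with the following edges and rates:
\[
\{k-1,k\}\ \text{with rate } r\,k^{1-p}\quad(k\ge1),\qquad\qquad \{*,m\}\ \text{with rate } r\,(m+1)^{1-p}.
\]
The kernel $K_\beta$ proposes to cross each edge at the current state with probability equal to its rate, and accepts by the Metropolis rule for $\mu_\beta$. Otherwise it stays put. It is reversible. Degrees are at most three, so it holds with probability at least $1/2$.

The test function is $f=\pm\one_{\{0\}}$. Since $\zeta\ge20$ at $\beta=1$, we have $\pi(\{0\})>1/2$.

\begin{lemma}\label{lem:example}
The example has the following properties.
\begin{itemize}
\item[(a)] There is a path from $\mu_0$ to $\pi$ with at most $\lceil\log_2h\rceil+1$ steps, each of $L_2$ distance at most $2$.
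\item[(b)] \asref{as:mix} holds with $\tau=28\cdot2^p/r$.
\item[(c)] If $p=1$, every $K_\beta$ has spectral gap at least $r/27$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:example}. The lower bounds come from two features. First, a sampler learns nothing about $\theta$ while its particles remain at $*$, and for $p>1$ the chance of leaving $*$ is largest when $\beta$ is within about $1/h$ of $\theta$. Second, a particle that leaves $*$ after the sampler has overshot $\theta$ enters the cold states far from $0$. A monotone sampler cannot go back to obtain a better entry point.

\subsection{The RESS rule}

The rule in~\cite{MMS} picks the furthest candidate whose RESS is at least $\cE$ and whose average squared unnormalized weight is at least a constant $\cC$. The second requirement is the $\cC$ condition. The usual RESS rule omits it.

\begin{proposition}\label{prop:ress}
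Take $p=1$, $r=1/6$, $\theta=1/2$ and $f=\one_{\{0\}}$, so that all spectral gaps are at least $1/162$. Use the ladder with $\lceil2h\rceil$ equal steps, with every later point as a candidate. If $t\le h/2$, then SMC with the usual RESS rule has $|\hat f-\pi(f)|>1/2$ with probability at least $1-2Ne^{-h/2}$.
\end{proposition}

\begin{proof}
With at least the stated probability, all initial particles are at $*$. Every candidate then has RESS equal to $1$, and the rule selects $\beta=1$. At that temperature the tree distance from $*$ to $0$ is $\lfloor h/2\rfloor+1>t$. Hence $\hat f=0$.
\end{proof}

For this single move, \cite[Theorem~2]{MMS} requires only $N,t=\bigO(\log h)$. That theorem would therefore be false without the $\cC$ condition, even for kernels with a constant spectral gap.

With the condition, the rule is accurate but slow. While all particles are at $*$, an increment $\Delta$ has average squared weight $e^{-2h\Delta}$, so the rule takes steps of size $\bigO(1/h)$. For $\beta\le1/4$ a transition leaves $*$ with probability at most $e^{-h/4}$. With $N$ and $t$ polynomial in $h$, the rule therefore takes $\Omega(h)$ steps with high probability. In contrast, rounding the path of Lemma~\ref{lem:example}(a) up and down to the ladder gives $S^*\le2\lceil\log_2h\rceil+2$ in Theorem~\ref{thm:swap}, with $\cE=1/2$.

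\section{Adaptive path selection by trial swaps}
\label{sec:adaptive}

The weights of the current particles cannot reveal a region that the particles have missed. The kernel of a candidate distribution can, because a spectral gap forces it to leave any set to which the candidate gives little mass.

\subsection{The swap statistic}

Let $\mu$ and $\nu$ be mutually absolutely continuous, let $w=d\nu/d\mu$, and let $K$ be $\nu$-reversible. Define
\[
R_t=\E\min\{1,\,w(X)/w(Y)\},\qquad X\sim\mu,\quad Y\sim K^t(X,\cdot).
\]
Let $R_\infty$ be the same expectation when $Y\sim\nu$ is independent of $X$. This is the equilibrium swap acceptance rate of parallel tempering, a standard tool for tuning ladders~\cite{Syed}. Neither quantity involves the normalizing constant of $w$.

For a measurable set $A$, let $c_t(A)=\langle\one_A,K^t\one_A\rangle_\nu-\nu(A)^2$.

\begin{lemma}\label{lem:identity}
Let $A_u=\{1/w>u\}$. Then $\int_0^\infty\nu(A_u)\,du=1$ and
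\begin{equation}\label{eq:identity}
R_t-R_\infty=\int_0^\infty c_t(A_u)\,du .
\end{equation}
For even $t$ we have $R_t\ge R_\infty$. If $K$ has spectral gap at least $\rho$, then $R_t\le R_\infty+(1-\rho)^t$.
\end{lemma}

The error bound contains no warmness factor. Thus $R_t$ reaches its limit in a few relaxation times, however long $Y$ itself takes to mix. The idea of detecting small sets through the return or collision probabilities of short walks is familiar from expansion testing~\cite{GR}. Identity~\eqref{eq:identity} applies it to all level sets of $w$ at once.

\begin{lemma}\label{lem:overlap}
We have $R_\infty\ge 8/(9L(\mu,\nu))$, and $\mu(w>b)\ge R_\infty-b$ for every $b>0$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:rates}. By the first inequality in Lemma~\ref{lem:overlap}, admissible candidates have a large swap rate. By the second, a large swap rate makes it likely that some particle has a normalized weight bounded away from zero. We show in Appendix~\ref{app:swap} that one such particle is enough for the next move.

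\subsection{Swap-guided SMC}
\label{sec:algorithm}

To \emph{test} the pair $(i,j)$, draw $Y^n\sim K_j^t(X_i^n,\cdot)$ independently for $n=1,\dots,N$. The pair \emph{passes} if
\begin{equation}\label{eq:test}
\frac1N\sum_{n=1}^N\min\Big\{1,\frac{w_{ij}(X_i^n)}{w_{ij}(Y^n)}\Big\}\ge\frac{\cE}{2}.
\end{equation}
The $Y^n$ are then discarded. Starting from $i=0$, the algorithm repeats the following until $i=M$.
\begin{itemize}
\item[(i)] Set $j_-=i$ and $j_+=M+1$.
\item[(ii)] While $j_+-j_->1$, test $(i,j)$ for $j=\lfloor(j_-+j_+)/2\rfloor$. Set $j_-=j$ if it passes, and $j_+=j$ otherwise.
\item[(iii)] If $j_-=i$, stop and report failure. Otherwise move from $i$ to $j_-$ using $t$ transitions, and set $i=j_-$.
\end{itemize}

\subsection{Discussion of Theorem~\ref{thm:swap}}

Weighting, resampling and mutation are those of ordinary SMC. Only the selection rule has changed. The algorithm escapes the lower bound for monotone samplers because a failed test is followed by kernel calls at an earlier point of the ladder.

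A selected step may have a large $L_2$ distance, since a region of negligible probability under both distributions can dominate that distance. The proof never needs to estimate it. Accordingly, the theorem covers bounded expectations and makes no claim about the variance of the usual estimator of the normalizing constant.

\section{Conclusion}

For black-box kernels, the existence of a short $L_2$ path does not by itself make sampling cheap. Within the scale of assumptions \asref{as:mix}, an unknown path is nearly as useful as a known one precisely when $p=1$ and the sampler may retreat. In that case the swap statistic gives a selection rule with guarantees on both accuracy and path length.

Two limitations remain. The bounds in Theorem~\ref{thm:minimax} differ by $S^{1-a}$ as well as by logarithms, and this matters when $S$ is much larger than $\log q$. Also, the lower bounds use kernels whose proposals change with temperature. They show what mixing assumptions alone can deliver, and leave room for stronger results about particular targets and kernels.

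\begin{thebibliography}{99}

\bibitem{ALPW} C. Andrieu, A. Lee, S. Power and A. Q. Wang (2022). Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Ann. Statist.} 50.

\bibitem{Beskos} A. Beskos, A. Jasra, N. Kantas and A. Thiery (2016). On the convergence of adaptive sequential Monte Carlo methods. \emph{Ann. Appl. Probab.} 26.

\bibitem{BSVV} I. Bez\'akov\'a, D. \v{S}tefankovi\v{c}, V. Vazirani and E. Vigoda (2008). Accelerating simulated annealing for the permanent and combinatorial counting problems. \emph{SIAM J. Comput.} 37.

\bibitem{CCK} N. Chopin, F. R. Crucinio and A. Korba (2024). A connection between tempering and entropic mirror descent. \emph{Proc. ICML}.

\bibitem{DDJ} P. Del Moral, A. Doucet and A. Jasra (2006). Sequential Monte Carlo samplers. \emph{J. R. Stat. Soc. B} 68.

\bibitem{GR} O. Goldreich and D. Ron (2000). On testing expansion in bounded-degree graphs. ECCC Report TR00-020.

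\bibitem{Guo} H. Guo, H. Liu, X. Yang, Y. Yin and Y. Zhang (2026). Optimal simulated annealing for partition function estimation. arXiv:2609.20337.

\bibitem{HW} A. W. Harrow and A. Y. Wei (2020). Adaptive quantum simulated annealing for Bayesian inference and estimating partition functions. \emph{Proc. SODA}. arXiv:1907.09965.

\bibitem{Kolmogorov} V. Kolmogorov (2018). A faster approximation algorithm for the Gibbs partition function. \emph{Proc. COLT}.

\bibitem{LCV} Y. Le Fay, N. Chopin and M. Vihola (2026). On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.

\bibitem{MMS23} J. Marion, J. Mathews and S. C. Schmidler (2023). Finite-sample complexity of sequential Monte Carlo estimators. \emph{Ann. Statist.} 51.

\bibitem{MMS} J. Marion, J. Mathews and S. C. Schmidler. Finite sample bounds for sequential Monte Carlo and adaptive path selection using the $L_2$ norm. arXiv:1807.01346.

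\bibitem{RW} M. R\"ockner and F.-Y. Wang (2001). Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.} 185.

\bibitem{SVV} D. \v{S}tefankovi\v{c}, S. Vempala and E. Vigoda (2009). Adaptive simulated annealing: a near-optimal connection between sampling and counting. \emph{J. ACM} 56. arXiv:cs/0612058.

\bibitem{Syed} S. Syed, A. Bouchard-C\^ot\'e, G. Deligiannidis and A. Doucet (2022). Non-reversible parallel tempering: a scalable highly parallel MCMC scheme. \emph{J. R. Stat. Soc. B} 84.

\bibitem{WSH} D. B. Woodard, S. C. Schmidler and M. Huber (2009). Sufficient conditions for torpid mixing of parallel and simulated tempering. \emph{Electron. J. Probab.} 14.

\bibitem{WSC} K. Wu, S. C. Schmidler and Y. Chen (2022). Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. \emph{J. Mach. Learn. Res.} 23.

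\end{thebibliography}

\appendix

\section{Proofs of the theorems}

\subsection{Lower bounds in Theorem~\ref{thm:minimax}}
\label{app:lower}

Use the example with $h=Q/4$ and $r=28\cdot2^p/\tau$. The restrictions on $\tau$ give $h\ge40$ and $e^{-h/8}\le r\le1/6$. Since $h\le q$ and $h\le2^{S-2}$, Lemma~\ref{lem:example} shows that \asref{as:H}--\asref{as:mix} hold for every $\theta\in[1/4,1/2]$.

Choose $\theta$ uniformly from this interval, and choose the sign of $f$ uniformly and independently. Consider a sampler of cost $T$ that solves all these problems, and let $F$ be the event that it produces the state $0$. Until that happens, its run does not depend on the sign. No output is within $1/4$ of both $\pi(\{0\})$ and $-\pi(\{0\})$. Hence $3/4\le\Pr(F)+\frac12(1-\Pr(F))$, that is,
\begin{equation}\label{eq:hit}
\Pr(F)\ge1/2 .
\end{equation}

A draw from $\mu_0$ is cold with probability at most
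\begin{equation}\label{eq:draw}
2e^{-h/4}\le r/h ,
\end{equation}
because $2h\le e^{h/8}$. A call to $K_\beta$ at $*$ produces the cold state $m(\beta)$ with probability $r(m+1)^{1-p}\min\{1,e^{\zeta}\}$, and otherwise returns $*$. For fixed $\beta$, the variable $\zeta$ has density at most $4/h$. Put $\Sigma_\ell=\sum_{k=1}^\ell k^{1-p}$. Averaged over $\theta$, the probability that this call produces a cold state below $\ell$ is at most
\begin{equation}\label{eq:call}
\frac{4r}{h}\Big(\int_{-\infty}^0e^{\zeta}\,d\zeta+\Sigma_\ell\Big)\le\frac{8r\Sigma_\ell}{h}.
\end{equation}

Fix the internal randomness of the sampler. As long as it has produced only $*$, its operations follow one fixed list, which does not depend on $\theta$. A union bound over this list, using \eqref{eq:draw} and \eqref{eq:call}, gives
\begin{equation}\label{eq:first}
\Pr(\text{a cold state is produced, and the first one is below }\ell)\le8Tr\Sigma_\ell/h .
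\end{equation}
Note that $\Sigma_\ell$ is $\bigO(\ell^{2-p})$ for $p<2$, is $\bigO(\log(2\ell))$ for $p=2$, and is $\bigO(1)$ for $p>2$.

\paragraph{All samplers.} We always have $m(\beta)<h$. So $F$ requires either a cold draw or the event in~\eqref{eq:first} with $\ell=\lceil h\rceil$. By~\eqref{eq:hit},
\[
\frac12\le\frac{Tr}{h}\big(1+8\Sigma_{\lceil h\rceil}\big).
\]
Thus $Tr$ is at least a constant times $h^{p-1}$, $h/\log h$ or $h$, according as $p<2$, $p=2$ or $p>2$.

\paragraph{Monotone samplers.} Let $\ell=\lceil\sqrt h\rceil$. Suppose that no draw is cold and that the first cold state is at least $2\ell$. That state equals $m(\beta)$ for the call that produced it. By monotonicity, every later call also has $m(\beta)\ge2\ell$. For each $k\in\{\ell+1,\dots,2\ell\}$, the first state below $k$ can therefore arise only through a transition $k\to k-1$. So $F$ requires at least $\ell$ transitions of this kind.

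Given $\theta$ and the past, any one operation makes such a transition with probability at most $r\ell^{1-p}$. By Markov's inequality, at least $\ell$ of them occur with probability at most $Tr\ell^{-p}$. Combining this with \eqref{eq:hit}, \eqref{eq:draw} and \eqref{eq:first},
\[
\frac12\le Tr\Big(\frac1h+\frac{8\Sigma_{2\ell}}{h}+\ell^{-p}\Big).
\]
The bracket is $\bigO(h^{-p/2})$, $\bigO(h^{-1}\log h)$ or $\bigO(h^{-1})$, according as $p<2$, $p=2$ or $p>2$. Substituting the values of $h$ and $r$ gives both lower bounds. \qed

\subsection{Proof of Theorem~\ref{thm:swap}}
\label{app:swap}

We work in slightly greater generality, for use in Appendix~\ref{app:upper}. Consider SMC on a ladder with two types of move. A move of type $k\in\{1,2\}$ uses $t_k$ transitions and has a threshold $b_k\in(0,1]$. The destination and the type may be chosen using the whole history, including trial runs. Call a move of type $k$ from $i$ to $j$ \emph{safe} if
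\[
\sum_{n=1}^Nw_{ij}(X_i^n)\ge b_k .
\]
Here $w_{ij}$ is normalized, so the algorithm cannot observe safety directly.

Given the history just before the resampling, the new particles $X_j^{1:N}$ are independent with common law $\sigma_j=\hat\eta K_j^{t_k}$, where $\hat\eta$ is the weighted empirical distribution of $X_i^{1:N}$. Put $\sigma_0=\nu_0$.

The next lemma builds on the observation in~\cite{MMS23} that a resampled particle is marginally warm. We do not couple the population to independent samples. As explained in~\cite{LCV}, that coupling uses a pointwise mixing time which a spectral gap does not control.

\begin{lemma}\label{lem:propagate}
Let $\xi\in(0,1)$ and suppose that
\begin{equation}\label{eq:tk}
t_k\ge\max_j\tau_{K_j}\big(\xi,\;2N/(b_k\xi)\big),\qquad k=1,2 .
\end{equation}
For each $j$ fix a set $\mathcal G_j$ of at most $G$ functions with values in $[0,1]$. Outside an event of probability at most $2M^2(1+2G+2N)\xi$, every index $j$ reached by safe moves only satisfies
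\begin{equation}\label{eq:accurate}
|\sigma_j(g)-\nu_j(g)|\le\xi\qquad\text{for all }g\in\mathcal G_j .
\end{equation}
\end{lemma}

\begin{proof}
By induction on $j$ we construct events $\mathbf A_j\subseteq\{j\text{ is visited}\}$, determined by the history up to the creation of $X_j^{1:N}$, such that
\begin{equation}\label{eq:dominate}
\Pr(\mathbf A_j\cap\{X_j^n\in B\})\le2\nu_j(B)\qquad\text{for all }n\text{ and }B .
\end{equation}
Let $\mathbf A_0$ be the whole sample space.

For a triple $\alpha=(i,j,k)$ with $i<j$, let $E_\alpha$ be the event that $\mathbf A_i$ holds and a safe move of type $k$ is made from $i$ to $j$. Let $E\subseteq E_\alpha$ be any event determined before the resampling, with $\Pr(E)\ge\xi$. By safety and~\eqref{eq:dominate},
\[
\E[\hat\eta(B)\mid E]\le\frac1{b_k\xi}\sum_{n=1}^N\E\big[\one_{\mathbf A_i}\,(w_{ij}\one_B)(X_i^n)\big]\le\frac{2N}{b_k\xi}\,\nu_j(B).
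\]
Hence \eqref{eq:tk} gives
\begin{equation}\label{eq:condmix}
\big\|\E[\sigma_j\mid E]-\nu_j\big\|_\TV\le\xi .
\end{equation}

We now discard some events. If $\Pr(E_\alpha)<\xi$, discard $E_\alpha$. Otherwise call $\alpha$ \emph{retained}, and do the following.
\begin{itemize}
\item For each $g\in\mathcal G_j$, discard the two events $E_\alpha\cap\{\pm(\sigma_j(g)-\nu_j(g))>\xi\}$. Each has probability less than $\xi$, since otherwise it would contradict~\eqref{eq:condmix}.
\item Let $\lambda_\alpha=\E[\sigma_j\mid E_\alpha]$, the law of each $X_j^n$ given $E_\alpha$. It has a density with respect to $\nu_j$. Let $D_\alpha$ be the set where this density exceeds $2$. Then $\lambda_\alpha(D_\alpha)\le2(\lambda_\alpha(D_\alpha)-\nu_j(D_\alpha))\le2\xi$. Discard the event that $E_\alpha$ holds and some $X_j^n$ lies in $D_\alpha$. Its probability is at most $2N\xi$.
\end{itemize}

Let $\mathbf A_j$ be the union, over retained $\alpha$ with destination $j$, of the events $E_\alpha\cap\{X_j^n\notin D_\alpha\text{ for all }n\}$. These $E_\alpha$ are disjoint, so
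\[
\Pr(\mathbf A_j\cap\{X_j^n\in B\})\le\sum_\alpha\Pr(E_\alpha)\,\lambda_\alpha(B\setminus D_\alpha)\le2\nu_j(B).
\]
This completes the construction.

Suppose that no discarded event occurs. By induction along the run, every $j$ reached by safe moves satisfies both $\mathbf A_j$ and~\eqref{eq:accurate}. There are at most $2M^2$ triples, and each contributes discarded probability at most $(1+2G+2N)\xi$.
\end{proof}

\begin{proposition}\label{prop:guard}
Let $\epsilon,\delta,f$ and $N$ be as in Theorem~\ref{thm:swap}. Put $\xi=\delta/(48M^3N)$ and $b_1=\cE/16$. Assume that the kernels are reversible and that \eqref{eq:tk} holds. Suppose that an algorithm tests each pair at most once, using~\eqref{eq:test} with an even trial length $t'$, and that
\begin{itemize}
\item[(a)] every pair it may test satisfies $R_{t'}\le R_\infty+\cE/16$;
\item[(b)] it makes a move of type $1$ only along a pair that has passed;
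\item[(c)] it makes a move of type $2$ only along a pair with $\nu_i(w_{ij}>b_2)\ge\cE/16$.
\end{itemize}
Then with probability at least $1-\delta$, every admissible pair that is tested passes, and $|\hat f-\pi(f)|\le\epsilon$ if the index $M$ is reached.
\end{proposition}

\begin{proof}
For $i<M$, let $\mathcal G_i$ consist of the functions
\[
g_{ij}(x)=\int K_j^{t'}(x,dy)\min\{1,w_{ij}(x)/w_{ij}(y)\},\qquad \one_{\{w_{ij}>b_1\}},\qquad \one_{\{w_{ij}>b_2\}},
\]
for $j>i$. Let $\mathcal G_M=\{(1+f)/2\}$. We may take $G=3M$, so the exceptional event of Lemma~\ref{lem:propagate} has probability at most $18M^3N\xi=3\delta/8$. Note that $\xi\le\cE/48$ and $\xi\le\epsilon/4$.

For the analysis, generate the trial runs for all $j>i$ as soon as $i$ is visited. Condition on the history just before $X_i^{1:N}$ is created, and suppose that \eqref{eq:accurate} holds at $i$. For each $j$, the summands in~\eqref{eq:test} are then independent, lie in $[0,1]$, and have mean within $\xi$ of $\nu_i(g_{ij})=R_{t'}$. We bound three kinds of bad event.
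\begin{itemize}
\item If the pair is admissible, Lemmas~\ref{lem:identity} and~\ref{lem:overlap} show that the mean is at least $8\cE/9-\xi\ge3\cE/4$. By the multiplicative Chernoff bound, the pair fails with probability at most $e^{-N\cE/24}$.
\item If the pair may be tested and $R_\infty\le\cE/8$, then (a) shows that the mean is at most $\cE/4$. The pair passes with probability at most $e^{-N\cE/12}$.
\item If $\nu_i(w_{ij}>b_k)\ge\cE/16$, then $\sigma_i(w_{ij}>b_k)\ge\cE/24$. The probability that no particle has $w_{ij}>b_k$ is at most $e^{-N\cE/24}$.
\end{itemize}
The first two cases are exclusive, so each pair contributes at most three bad events. Their total probability is at most $3M^2e^{-N\cE/24}\le3\delta/8$.

If \eqref{eq:accurate} holds at $M$, then $|\sigma_M(f)-\pi(f)|\le2\xi\le\epsilon/2$. By Hoeffding's inequality, the further bad event $|\hat f-\sigma_M(f)|>\epsilon/2$ has probability at most $2e^{-N\epsilon^2/8}\le\delta/4$. The total failure probability is at most $\delta$.

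Suppose that none of these events occurs. We claim that every move is safe. If $i$ was reached by safe moves, then \eqref{eq:accurate} holds at $i$. A pair $(i,j)$ that passes therefore has $R_\infty>\cE/8$, and so $\nu_i(w_{ij}>b_1)\ge\cE/16$ by Lemma~\ref{lem:overlap}. Together with (b) and (c), this shows that some particle exceeds the threshold for the next move. That move is safe, which proves the claim. Thus \eqref{eq:accurate} holds at every visited index, and both conclusions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:swap}]
Apply Proposition~\ref{prop:guard} with $t'=t_1=t_2=t$ and $b_2=b_1$. All moves are of type $1$. The choice of $t$ gives $(1-\rho)^t\le\xi^3$, so Lemma~\ref{lem:identity} gives (a). Since $N\ge32/\cE$, we have $2N/(b_1\xi)\le N^2/\xi\le\xi^{-3}$, and \eqref{eq:gapmix} gives~\eqref{eq:tk}.

Work on the event of the proposition, and let $j_0<\dots<j_{S^*}$ be indices as in the definition of $S^*$. Suppose that the current index satisfies $j_s\le i<j_{s+1}$. Any tested pair $(i,j)$ with $j\le j_{s+1}$ passes, so $j_+>j_{s+1}$ throughout the bisection. It ends with $j_-=j_+-1\ge j_{s+1}$. The algorithm therefore never reports failure, and it reaches $M$ in at most $S^*$ moves. Each move is preceded by at most $\lceil\log_2(M+1)\rceil$ tests, and each move or test uses $Nt$ transitions.
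\end{proof}

\subsection{Upper bounds in Theorem~\ref{thm:minimax}}
\label{app:upper}

Assume \asref{as:H}--\asref{as:mix} with $\tau\ge1$. Take $\cE=1/2$ and $\epsilon=\delta=1/4$. Implied constants depend only on $p$. Note that $S\le Q$.

Without a spectral gap, the swap statistic is reliable only over a limited range. We confine the tests to the blocks of a geometric ladder of the kind used in~\cite{BSVV}. For $\Lambda\in[1,Q]$ define
\[
\gamma_0=0,\qquad\gamma_1=1/q,\qquad\gamma_{j+1}=\min\{1,(1+\Lambda/Q)\gamma_j\}.
\]
This sequence reaches $1$ after $J=\bigO((Q/\Lambda)\log q)$ steps. Call the intervals $[\gamma_{j-1},\gamma_j]$ \emph{blocks}.

\begin{lemma}\label{lem:block}
There is an even $t'=\bigO(\tau\Lambda^{p-1})$, depending only on $\tau,p,\Lambda$, with the following property. If $\beta<\beta'$ lie in one block and $w=d\mu_{\beta'}/d\mu_\beta$, then
\[
\mu_\beta(w\le e^{-200\Lambda})\le1/100\qquad\text{and}\qquad R_{t'}\le R_\infty+1/32 .
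\]
\end{lemma}

\begin{proof}
We first show that $\KL(\pi\|\mu_0)\le Q$. By \asref{as:path} and Cauchy--Schwarz, $\mu_{\beta_s}(g)\le\sqrt2\,\mu_{\beta_{s-1}}(g^2)^{1/2}$ for $g\ge0$. Iterating gives
\[
\pi(g)\le2\,\mu_0\big(g^{2^S}\big)^{2^{-S}}.
\]
For $g=(d\pi/d\mu_0)^{2^{-S}}$ the right side equals $2$. Jensen's inequality then gives $\KL(\pi\|\mu_0)\le2^S\log2$. Also $d\pi/d\mu_0\le e^q$, so $\KL(\pi\|\mu_0)\le q$.

Next, $\KL(\pi\|\mu_0)=\int_0^1u\,\psi''(u)\,du$. In any block but the first, $\beta'-u\le(\Lambda/Q)u$ for $u\in[\beta,\beta']$. Therefore
\[
\KL(\mu_\beta\|\mu_{\beta'})=\int_\beta^{\beta'}(\beta'-u)\,\psi''(u)\,du\le\Lambda .
\]
In the first block $|\log w|\le1$, so the same bound holds. Since $\mu_\beta((\log w)_+)\le\mu_\beta(w)=1$, we get $\mu_\beta((-\log w)_+)\le\Lambda+1\le2\Lambda$. Markov's inequality proves the first claim.

For the second, write $\nu=\mu_{\beta'}$ and $\Gamma=400\Lambda$. Let $\bar t$ be the least even integer at least $\tau(2\Gamma+1)^p$, and let $t'$ be the least even integer at least $5\bar t/\Gamma$. Then $t'\le\bar t$ and $t'=\bigO(\tau\Lambda^{p-1})$.

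If $\nu(A)\ge e^{-\Gamma}$, then $\nu(\cdot\mid A)$ is $e^\Gamma$-warm, and \asref{as:mix} gives $c_{\bar t}(A)\le e^{-\Gamma}\nu(A)$. By the spectral theorem, $c_t(A)=\int|\lambda|^t\,d\varrho(\lambda)$ for even $t$, where $\varrho$ is a positive measure of mass at most $\nu(A)$. H\"older's inequality yields
\[
c_{t'}(A)\le\nu(A)^{1-t'/\bar t}\,c_{\bar t}(A)^{t'/\bar t}\le e^{-5}\nu(A).
\]
Every set satisfies $c_{t'}(A)\le\nu(A)$. Hence $c_{t'}(A)\le e^{-5}\nu(A)+e^{-\Gamma}$ for all $A$.

In~\eqref{eq:identity}, use this last bound for $u\le e^{200\Lambda}$, and use $c_{t'}(A_u)\le\nu(A_u)$ for larger $u$. The integral over larger $u$ is at most $\mu_\beta(w<e^{-200\Lambda})$. Thus
\[
R_{t'}-R_\infty\le e^{-5}+e^{-200\Lambda}+1/100<1/32 .\qedhere
\]
\end{proof}

Take $b_2=e^{-200\Lambda}$. By Lemma~\ref{lem:block}, conditions (a) and (c) of Proposition~\ref{prop:guard} hold for all pairs within a block. The ladders below have $M=\bigO(q\log q)$, so we may take
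\[
N=\bigO(\log q),\qquad t_1=\bigO(\tau\log^pq),\qquad t_2=\bigO(\tau\Lambda^p\log^pq).
\]
We bound the cost on the event of the proposition. Stopping the sampler when it exceeds that bound makes the bound deterministic and does not affect this event.

\paragraph{The case $p\ge2$.} Take $\Lambda=1$ and use the ladder $(\gamma_j)$. Make all $J$ moves with type $2$, and perform no tests. This sampler is non-adaptive and monotone. Its cost is $\bigO(JNt_2)=\bigO(\tau Q\log^{p+2}q)$.

\paragraph{Monotone samplers, $p<2$.} Use the ladder $(\gamma_j)$ again. At $\gamma_{j-1}$, test the step to $\gamma_j$. Then take that step, with type $1$ if it passed and type $2$ otherwise. This sampler is monotone.

A block with no $\beta_s$ in its interior is admissible by~\eqref{eq:tent}. So there are at most $S$ moves of type $2$, and the cost is
\[
\bigO\big(JN(t'+t_1)+SNt_2\big)=\bigO\big(\tau(Q\Lambda^{p-2}+S\Lambda^p)\log^{p+2}q\big).
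\]
Taking $\Lambda=\sqrt{Q/S}$ gives $\bigO(\tau S^{1-p/2}Q^{p/2}\log^{p+2}q)$.

\paragraph{All samplers, $p<2$.} Let the ladder consist of the $\gamma_j$ and the multiples of $1/\lceil2q\rceil$ in $[0,1]$. Neighbors have density ratio at most $e^{1/2}$, so they are admissible. Run swap-guided SMC with trial length $t'$ and moves of type $1$. Restrict each bisection to the candidates up to the first block endpoint beyond the current point.

Cut $[0,1]$ at the block endpoints and at the nearest ladder points on either side of each $\beta_s$. This gives at most $2S+J$ intervals. Each is a single ladder step or lies inside one step of the path in \asref{as:path}. By~\eqref{eq:tent}, all pairs within an interval are admissible. Each interval also lies in one block, so the bisection argument in the proof of Theorem~\ref{thm:swap} applies. There are at most $2S+J$ moves, and the cost is
\[
\bigO\big((S+J)N(t'\log M+t_1)\big)=\bigO\big(\tau(S+Q/\Lambda)\Lambda^{p-1}\log^{p+2}q\big).
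\]
Taking $\Lambda=Q/S$ gives $\bigO(\tau S^{2-p}Q^{p-1}\log^{p+2}q)$. \qed

\section{Properties of the example}
\label{app:example}

\begin{proof}[Proof of Lemma~\ref{lem:example}(a)]
Let $z(\beta)$ be the $\mu_\beta$-mass of the cold states. It is continuous and increasing, and $z(0)\ge(1+e^{h/2})^{-1}\ge2^{-h}$. A step that raises this mass from $z$ to $z'$ has $L_2$ distance
\[
\frac{z'^2}{z}+\frac{(1-z')^2}{1-z}.
\]
If $z'\le\sqrt z$, both terms are at most $1$. Take steps with $z'=\min\{\sqrt z,z(1)\}$. After at most $\lceil\log_2h\rceil$ of them, either $\beta=1$ or $z\ge1/2$. In the latter case $d\pi/d\mu_\beta\le2$, so one more step suffices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:example}(b) and (c)]
We prove a weak Poincar\'e inequality and iterate it in the usual way~\cite{RW,ALPW}. Fix $\beta$, and let $\mathcal D(g)=\langle g,(I-K_\beta)g\rangle_{\mu_\beta}$. We claim that for every integer $\ell\ge1$ and every $g$ with $0\le g\le\omega$,
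\begin{equation}\label{eq:wpi}
\Var_{\mu_\beta}(g)\le27r^{-1}\ell^{p-1}\mathcal D(g)+3e^{-\ell}\omega^2 .
\end{equation}

Put $d_j=g(j)-g(j-1)$ and
\[
D=\sum_{1\le j<\ell}e^{-j}d_j^2,\qquad D_*=\one_{\{m<\ell\}}\min\{e^{-\zeta},1\}\,(g(*)-g(m))^2 .
\]
Each edge contributes to $\mathcal D(g)$ the product of its rate, the smaller of its endpoint masses, and the squared difference of $g$. Hence $Z\,\mathcal D(g)\ge r\ell^{1-p}(D+D_*)$.

By Cauchy--Schwarz, $(g(k)-g(0))^2\le3e^{k/2}\sum_{j=1}^ke^{-j/2}d_j^2$. Summing against $e^{-k}$ gives
\[
\sum_{k<\ell}e^{-k}(g(k)-g(0))^2\le9D .
\]
We bound the variance by the mean squared deviation from a constant, chosen as follows.
\begin{itemize}
\item If $\zeta\ge0$, use $g(0)$. When $m<\ell$, the inequality $e^{-\zeta}\le e^{-m}$ gives $e^{-\zeta}(g(*)-g(0))^2\le2D_*+18D$.
\item If $\zeta<0$, use $g(*)$. Here $m=0$, and $\sum_{k<\ell}e^{-k}(g(k)-g(*))^2\le18D+4D_*$.
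\end{itemize}
In both cases the states considered so far contribute at most $27(D+D_*)/Z$. The remaining states are the $k\ge\ell$, together with $*$ if $m\ge\ell$. Since $Z\ge1$, their total mass is at most $3e^{-\ell}$. This proves~\eqref{eq:wpi}.

The kernel is lazy, so its spectrum lies in $[0,1]$. For $p=1$, let $\ell\to\infty$ in~\eqref{eq:wpi}. Bounded functions are dense in $L_2(\mu_\beta)$, so this gives (c).

For (b), put $\kappa=r/(27\ell^{p-1})$. Nonnegativity of the spectrum and~\eqref{eq:wpi} give
\[
\Var(K_\beta g)\le\Var(g)-\mathcal D(g)\le(1-\kappa)\Var(g)+3\kappa e^{-\ell}\omega^2 .
\]
The bounds $0\le g\le\omega$ are preserved by $K_\beta$. Iterating, we get $\Var(K_\beta^tg)\le4e^{-\ell}\omega^2$ for $t=\lceil\ell/\kappa\rceil\le28\ell^p/r$.

Let $g$ be the density of an $\omega$-warm distribution $\eta$. By reversibility, $K_\beta^tg$ is the density of $\eta K_\beta^t$. Therefore
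\[
\|\eta K_\beta^t-\mu_\beta\|_\TV\le\tfrac12\Var(K_\beta^tg)^{1/2}\le\omega e^{-\ell/2}.
\]
This is at most $\epsilon$ for $\ell=\lfloor2\log(e\omega/\epsilon)\rfloor$, and then $t\le28\cdot2^pr^{-1}\log^p(e\omega/\epsilon)$.
\end{proof}

The example also mixes in the stronger pointwise sense of~\cite{LCV}, which requires $\int\|K^t(x,\cdot)-\mu\|_\TV\,\eta(dx)\le\epsilon$. The states of mass below $\epsilon/(6\omega)$ have total mass at most $\epsilon/(2\omega)$, and a point mass at any other state is $(6\omega/\epsilon)$-warm. So the pointwise mixing time is at most $\tau_{K_\beta}(\epsilon/2,6\omega/\epsilon)\le4^p\tau\log^p(e\omega/\epsilon)$. The lower bounds therefore persist under that definition, with different constants.

\section{Bounds on swap rates}
\label{app:rates}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Let $v=1/w=d\mu/d\nu$. Then $\int_0^\infty\nu(A_u)\,du=\nu(v)=1$. Since
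\[
v(x)\min\{1,w(x)/w(y)\}=\min\{v(x),v(y)\}=\int_0^\infty\one_{A_u}(x)\one_{A_u}(y)\,du ,
\]
integrating against $\nu(dx)K^t(x,dy)$ and against $\nu(dx)\nu(dy)$ gives
\[
R_t=\int_0^\infty\langle\one_{A_u},K^t\one_{A_u}\rangle_\nu\,du,\qquad R_\infty=\int_0^\infty\nu(A_u)^2\,du .
\]
This proves~\eqref{eq:identity}. For even $t$, reversibility gives $c_t(A)=\|K^{t/2}(\one_A-\nu(A))\|^2_{L_2(\nu)}\ge0$. A spectral gap gives $c_t(A)\le(1-\rho)^t\nu(A)$. Integrating these bounds over $u$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Put $\phi(u)=\mu(w>u)$ and $L=L(\mu,\nu)$. Then $\int_0^\infty\phi=1$ and $\int_0^\infty2u\,\phi(u)\,du=L$. Also
\[
R_\infty=\iint\min\{w(x),w(y)\}\,\mu(dx)\,\mu(dy)=\int_0^\infty\phi(u)^2\,du .
\]
By Cauchy--Schwarz,
\[
\frac23=\int_0^\infty\Big(1-\frac{2u}{3L}\Big)\phi(u)\,du\le\int_0^{3L/2}\Big(1-\frac{2u}{3L}\Big)\phi(u)\,du\le\Big(\frac{LR_\infty}{2}\Big)^{1/2},
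\]
which is the first claim. Since $\phi$ is nonincreasing and at most $1$, we have $R_\infty\le b+\phi(b)\int_b^\infty\phi\le b+\phi(b)$, which is the second.
\end{proof}

\end{document}
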